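\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amsmath, amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pair}[1]{\langle #1 \rangle}

\begin{document}
\title{A Short Proof that the Universal Fragment of Presburger Arithmetic with One Unary Predicate is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability of universal sentences of Presburger arithmetic becomes undecidable once a single uninterpreted unary predicate $P$ is available.
Horbach, Voigt, and Weidenbach proved this by simulating two-counter machines.
We give a proof that rests on one observation about decimal digits: the formula $P(10x) \wedge P(10y) \wedge P(10x+30y+1)$ can define any binary relation on the numbers written with the digits $0,1,2$.
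Given this, the textbook reduction of Post's correspondence problem to first-order logic applies as it stands.
The resulting sentences are Horn, have two variables, and use neither equality nor order. They also work over the reals.

The same observation yields short proofs of the known degrees of unsolvability.
Unsatisfiability of universal sentences is $\Sigma^0_1$-complete over both domains.
With an additional $\forall\exists$ conjunct, satisfiability is $\Sigma^1_1$-complete over the natural numbers and $\Sigma^1_1$-hard over the reals.
\end{abstract}

\section{Introduction}\label{section:Introduction}

The first-order theory of the natural numbers with addition is decidable by Presburger's theorem of 1929 \cite{Presburger1929}.
One uninterpreted unary predicate destroys this property, as Putnam observed in 1957 \cite{Putnam1957}.
In 1972 Downey derived the undecidability from two-counter machines \cite{Downey1972}, and in 1974 Garfunkel and Schmerl obtained it from a general theorem on groupoids with an extra predicate \cite{Garfunkel1974}.
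Halpern showed in 1991 that validity is $\Pi^1_1$-complete \cite{Halpern1991}.
In 2017 Horbach, Voigt, and Weidenbach proved that satisfiability is undecidable even for purely universal sentences (Theorem~3 in \cite{HVW2017}).
Their theorem is the subject of the present paper.

The proof in \cite{HVW2017} writes the run of a two-counter machine into the predicate, read as a bit string.
The string is cut into blocks of growing length, and the format of these blocks has to be axiomatized and verified before the instructions can be encoded.
The same paper points out that Downey's encoding can be modified to give the theorem, even for Horn clauses.
The shortest argument known to us is of this second kind.
It packs the program line and the counters $c_1, c_2$ into one number by means of the product $2^{c_1}3^{c_2}$, and it provides a clause for each instruction and for each residue class that a zero test has to distinguish.
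Alternatively, one may quote Conway's theorem on Collatz-like functions \cite{Conway1972}, whose proof does this packing.
In either form the argument depends on a theorem, Minsky's \cite{Minsky1967} or Conway's, stating that a very restricted arithmetic device can simulate all computations.

Our proof needs no such theorem, no format axioms, and no case distinction over instructions.
We show that a fixed conjunction $\psi(x,y)$ of three atoms behaves like an uninterpreted \emph{binary} predicate on words (Lemma~\ref{lemma:Relations}).
We then substitute $\psi$ into the usual sentence for Post's correspondence problem (Lemma~\ref{lemma:Reduction}).
These two lemmas are the entire proof, and each takes a few lines.
Post's theorem, which concerns words only, is used for brevity and can be avoided: Section~\ref{section:Turing} goes from Turing machines to the theorem in half a page.
We obtain two variables, as in Theorem~4 of \cite{HVW2017}. In this one respect the route via Conway's theorem gives more, since over the natural numbers it needs only one.

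The ingredients are classical.
The sentence for Post's problem is Floyd's (see \cite{Manna1974}).
Paterson \cite{Paterson1970} treated the words in that problem as numerals, so that appending a word becomes a linear operation.
Recovering two numbers with restricted digits from a weighted sum is the principle behind the Moser--de Bruijn sequence \cite{deBruijn1964}.
We also claim no novelty for the general idea of storing a binary relation as a set of sums; compare \cite{Garfunkel1974}.
What we contribute is the combination.
Its point is that $\psi$ is quantifier free and positive and confines its own arguments to codes of words, so that substituting it costs neither a quantifier nor an axiom.

Section~\ref{section:Preliminaries} fixes notation.
The proof is in Section~\ref{section:Formal}.
The remainder of Section~\ref{section:Encoding} and Section~\ref{section:Alternation} recover, from the same lemma, the results of \cite{HVW2017} on the reals, on function symbols, and on degrees of unsolvability.

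\section{Preliminaries}\label{section:Preliminaries}

\subsection{The universal fragment}

We consider first-order formulas over the signature $\pair{0,1,+,P}$, where $P$ is a unary predicate symbol.
Equality and order atoms are admitted, although our main reduction uses neither.
For a fixed $k \in \Nat$ and a term $t$, the expressions $k$ and $kt$ stand for the obvious repeated sums.
Unless stated otherwise, the domain is $\Nat = \{0,1,2,\ldots\}$ with its standard arithmetic, so an interpretation $\cI$ is just a choice of a set $P^\cI \subseteq \Nat$.

A sentence is \emph{universal} if it has the form $\forall x_1 \ldots x_n.\, \theta$ with $\theta$ quantifier free.
It is \emph{Horn} if multiplying out $\theta$ gives a conjunction of clauses with at most one positive literal each.

\subsection{Post's correspondence problem}

An \emph{instance} of Post's problem is a list $\pair{u_1,v_1}, \ldots, \pair{u_k,v_k}$ of pairs of words over the alphabet $\{1,2\}$.
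It is \emph{solvable} if $u_{i_1} \cdots u_{i_\ell} = v_{i_1} \cdots v_{i_\ell}$ for some indices $i_1, \ldots, i_\ell$ with $\ell \geq 1$.

\begin{proposition}[Post \cite{Post1946}; see also Chapter~8 of \cite{Hopcroft1979}]\label{proposition:Post}
The set of solvable instances is undecidable. More precisely, it is $\Sigma^0_1$-complete.
\end{proposition}

\section{Encoding Post's correspondence problem}\label{section:Encoding}

\subsection{Informal description}

We read words as decimal numerals.
Two numerals $x$ and $y$ with digits in $\{0,1,2\}$ fit into the single numeral $x+3y$, because one decimal digit has room for two such digits.
For example, $121 + 3 \cdot 22 = 187$, and the digits $1 = 1 + 3\cdot 0$, $8 = 2 + 3 \cdot 2$, $7 = 1 + 3 \cdot 2$ give back $121$ and $022$.

The number $187$ has other representations as $x + 3y$, which involve larger digits.
To exclude them, $P$ also stores the list of admissible numerals.
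A final digit tells the two kinds of entries apart: $0$ marks an admissible numeral and $1$ marks a pair.

\subsection{Formal encoding}\label{section:Formal}

Let $W$ be the set of natural numbers all of whose decimal digits lie in $\{0,1,2\}$.
For terms $s,t$ we put
\[ \psi(s,t) \;:=\; P(10s) \;\wedge\; P(10t) \;\wedge\; P(10s+30t+1) ~. \]

\begin{lemma}\label{lemma:Relations}
For every relation $R \subseteq W \times W$ there is an interpretation $\cI_R$ such that, for all $x,y \in \Nat$, we have $\cI_R \models \psi(x,y)$ if and only if $\pair{x,y} \in R$.
\end{lemma}
\begin{proof}
Interpret $P$ by the set
\[ \{\, 10w \mid w \in W \,\} \;\cup\; \{\, 10(r+3s)+1 \mid \pair{r,s} \in R \,\} ~. \]
Then $\psi$ holds for all pairs in $R$.
Conversely, let $\psi(x,y)$ hold.
Looking at last digits, we get $x,y \in W$ and $x+3y = r+3s$ for some $\pair{r,s} \in R$.
Neither side of this equation produces a carry, since $a+3b \leq 8$ for $a,b \in \{0,1,2\}$.
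As the digit $a+3b$ determines $a$ and $b$, it follows that $x=r$ and $y=s$.
\end{proof}

For a word $w$ over $\{0,1,2\}$, let $[w] \in W$ be its value as a decimal numeral, with value $0$ for the empty word.
For a term $t$, let $t \circ w$ be the term $10^{|w|}\,t + [w]$.
Thus $[v] \circ w$ has the value $[vw]$.
From an instance $\pair{u_1,v_1}, \ldots, \pair{u_k,v_k}$ we compute the sentence
\[
\varphi \;:=\; \forall x y.\;\; \neg\psi(x,x) \;\wedge\; \bigwedge_{i=1}^{k} \Bigl( \psi\bigl([u_i],[v_i]\bigr) \;\wedge\; \bigl( \psi(x,y) \longrightarrow \psi(x \circ u_i,\; y \circ v_i) \bigr) \Bigr) ~.
\]

\begin{lemma}\label{lemma:Reduction}
The instance is solvable if and only if $\varphi$ is unsatisfiable.
\end{lemma}
\begin{proof}
Let $R \subseteq W \times W$ consist of all pairs $\pair{[u_{i_1} \cdots u_{i_\ell}], [v_{i_1} \cdots v_{i_\ell}]}$ with $\ell \geq 1$.
Distinct words over $\{1,2\}$ have distinct values, so the instance is solvable exactly if $R$ contains a pair $\pair{r,r}$.

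By induction on $\ell$, every model of $\varphi$ satisfies $\psi$ on all of $R$.
Hence there is no model if $R$ contains a pair $\pair{r,r}$.
If it contains none, then $\varphi$ becomes true when $\psi$ is read as $R$. So $\cI_R$ is a model by Lemma~\ref{lemma:Relations}.
\end{proof}

Since $\psi$ is a conjunction of atoms, $\varphi$ is Horn.
Proposition~\ref{proposition:Post} now gives the main theorem.

\begin{theorem}\label{theorem:Main}
It is undecidable whether a universal sentence of Presburger arithmetic with one uninterpreted unary predicate symbol is satisfiable.
This holds already for Horn sentences with two variables in which neither equality nor order occurs.
\end{theorem}

\subsection{The real domain and function symbols}\label{section:Reals}

Lemma~\ref{lemma:Relations} remains true over the domain $\Real$, for all $x,y \in \Real$ and with the same set $P^{\cI_R} \subseteq \Nat$.
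Indeed, if $\psi(x,y)$ holds, then $10x$ and $10y$ are natural numbers with last digits $a,b \in \{0,1\}$.
The last digit of $10x+30y+1$ is then $a+3b+1$, and it must be $0$ or $1$ as well.
Hence $a=b=0$, so $x,y \in \Nat$, and the lemma applies.
The proof of Lemma~\ref{lemma:Reduction} now works over $\Real$ without change.

Over either domain, replacing every atom $P(t)$ with $f(t)=1$, for an uninterpreted unary function symbol $f$, affects neither satisfiability nor the Horn property.
We obtain Theorems~5--7 of \cite{HVW2017}.

\begin{theorem}\label{theorem:Reals}
Theorem~\ref{theorem:Main} also holds for linear arithmetic over $\Real$.
Over both $\Nat$ and $\Real$, satisfiability is undecidable for universal two-variable Horn sentences with equality and one uninterpreted unary function symbol in place of $P$.
\end{theorem}

\subsection{Starting from Turing machines}\label{section:Turing}

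This subsection is not needed elsewhere.
It shows that Lemma~\ref{lemma:Relations} and the halting problem alone suffice for Theorem~\ref{theorem:Main}.

Let $\cM$ be a deterministic Turing machine with states $1, \ldots, n$ and tape symbols $0,1$.
It starts in state $1$ on a two-way infinite tape filled with zeros, and it halts when no instruction applies.
Write $\bar q$ for the word consisting of $q$ copies of the digit $2$.
As usual, we treat the two halves of the tape as stacks.
The configuration with state $q$, tape $\ldots a_{-1} a_0 a_1 \ldots$, and head on $a_0$ has the code
\[ \pair{\, [\ldots a_{-1} a_0 \bar q],\; [\ldots a_2 a_1] \,} \;\in\; W \times W ~, \]
where leading zeros are ignored.
Let $\varphi_\cM$ be the universal closure of the conjunction of $\psi(2,0)$ and, for every state $q$ and scanned symbol $a$, the following formulas:
\begin{align*}
\psi(x \circ a\bar q,\; y) &\longrightarrow \psi(x \circ \bar r,\; y \circ b)
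 &&\text{if $\cM$ writes $b$, moves left, and enters $r$;}\\
\psi(x \circ a\bar q,\; y \circ c) &\longrightarrow \psi(x \circ bc\bar r,\; y)
 &&\text{for $c=0,1$, if $\cM$ writes $b$, moves right, and enters $r$;}\\
\psi(x \circ a\bar q,\; y) &\longrightarrow \bot
 &&\text{if no instruction applies.}
\end{align*}

\begin{lemma}
$\cM$ halts if and only if $\varphi_\cM$ is unsatisfiable over $\Nat$.
\end{lemma}
\begin{proof}
The code of any configuration matches one of the premises for suitable $x,y \in \Nat$.
Whenever it matches a premise, the state is $q$ and the scanned symbol is $a$, because $x \circ a\bar q$ ends in exactly $q$ twos.
The conclusion then contains the code of the next configuration, or is $\bot$ if there is none.

Let $R$ be the set of codes of reachable configurations; the initial code is $\pair{2,0}$.
By induction every model satisfies $\psi$ on $R$, which is impossible if $\cM$ halts.
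If $\cM$ does not halt, then $\cI_R$ is a model.
\end{proof}

\subsection{The degree of unsolvability}

The next statement is Theorem~10 of \cite{HVW2017} for one unary predicate, together with its real version.
Propositional compactness takes the place of the superposition calculus used there.

\begin{theorem}\label{theorem:Degree}
Over both $\Nat$ and $\Real$, the set of unsatisfiable universal sentences with one uninterpreted unary predicate symbol is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Hardness follows from Proposition~\ref{proposition:Post}, Lemma~\ref{lemma:Reduction}, and Section~\ref{section:Reals}.
For membership, consider $\forall x_1 \ldots x_n.\,\theta$.
Substituting domain elements for the variables and evaluating the arithmetic turns $\theta$ into a propositional formula in the atoms $P(d)$, where $d$ ranges over the domain.
By compactness, the sentence is unsatisfiable exactly if finitely many of these instances are contradictory.
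Over $\Nat$ we can search for them.

Over $\Real$ it suffices to search among rational instances.
To see this, take finitely many real instances and record how the values of any two of their terms compare.
This is a finite system of linear equations and strict inequalities, with integer coefficients, in the substituted numbers.
It has a real solution and therefore a rational one, which yields the same propositional formulas up to a renaming of atoms.
\end{proof}

The membership argument applies equally to any number of uninterpreted predicate symbols of any arity.

\section{Adding one $\forall\exists$ conjunct}\label{section:Alternation}

Lemma~\ref{lemma:Relations} also gives Theorems~14 and~15 of \cite{HVW2017}.
Here we start from tilings.
A \emph{tiling system} consists of a set $T = \{1,\ldots,n\}$ and relations $H,V \subseteq T \times T$.
A \emph{tiling} is a map $\tau : \Nat \times \Nat \to T$ with $\pair{\tau(i,j),\tau(i+1,j)} \in H$ and $\pair{\tau(i,j),\tau(i,j+1)} \in V$ for all $i,j$.
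It is \emph{recurring} if $\tau(0,j)=1$ for infinitely many $j$.

\begin{proposition}[Harel \cite{Harel1986}]\label{proposition:Harel}
The set of tiling systems that have a recurring tiling is $\Sigma^1_1$-complete.
\end{proposition}

We place the cell $\pair{i,j}$ at $\pair{10^i,10^j}$.
For $q \in T$, let $\bar q$ again be the word of $q$ twos, and put $\psi_q(s,t) := \psi(s,t) \wedge \psi(s \circ \bar q, t)$.
Let $\varphi'$ be the conjunction of the following sentences:
\begin{align}
&\textstyle \bigvee_{q} \psi_q(1,1) \label{formula:Origin}\\
&\textstyle \forall x y.\; \bigwedge_{q \neq r} \neg \bigl( \psi_q(x,y) \wedge \psi_r(x,y) \bigr) \label{formula:Unique}\\
&\textstyle \forall x y.\; \bigwedge_{q} \Bigl( \psi_q(x,y) \longrightarrow \bigl( \bigvee_{\pair{q,r} \in H} \psi_r(10x,y) \bigr) \wedge \bigl( \bigvee_{\pair{q,r} \in V} \psi_r(x,10y) \bigr) \Bigr) \label{formula:Match}\\
&\forall x y.\; \neg \bigl( \psi(1,x) \wedge \psi(1,y) \wedge x<y \wedge y<10x \bigr) \label{formula:Gap}\\
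&\forall x \exists y.\; x<y \wedge \psi_1(1,y) ~. \label{formula:Recur}
\end{align}

\begin{lemma}\label{lemma:Tiling}
Over both $\Nat$ and $\Real$, the sentence $\varphi'$ is satisfiable if and only if there is a recurring tiling.
\end{lemma}
\begin{proof}
Given a recurring tiling $\tau$, let $R$ consist of the pairs $\pair{10^i,10^j}$ and $\pair{10^i \circ \bar q,\, 10^j}$ with $i,j \in \Nat$ and $q = \tau(i,j)$.
Under $\cI_R$, the formula $\psi_q(x,y)$ holds exactly if $x=10^i$, $y=10^j$, and $q=\tau(i,j)$ for some $i,j$.
Moreover, $\psi(1,y)$ holds exactly for the powers of ten.
Hence $\cI_R \models \varphi'$.

Conversely, take a model of $\varphi'$.
By (\ref{formula:Origin})--(\ref{formula:Match}) and induction, for all $i,j$ there is exactly one $q$ with $\psi_q(10^i,10^j)$, and these values form a tiling.
In particular, $\psi(1,10^j)$ holds for all $j$.
By (\ref{formula:Gap}), every $y \geq 1$ with $\psi(1,y)$ is therefore a power of ten.
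So (\ref{formula:Recur}) says that the tiling is recurring.
\end{proof}

Over $\Nat$, satisfiability lies in $\Sigma^1_1$, since it asserts the existence of a set with an arithmetical property (Theorem~3.1 in \cite{Halpern1991}).
With Proposition~\ref{proposition:Harel} and Lemma~\ref{lemma:Tiling} we conclude the following.

\begin{theorem}
For conjunctions of a universal sentence and a $\forall\exists$ sentence with one uninterpreted unary predicate symbol, satisfiability is $\Sigma^1_1$-complete over $\Nat$ and $\Sigma^1_1$-hard over the ordered reals.
\end{theorem}

Over $\Nat$ the order symbol can be dispensed with.
Writing $s<t$ as $\exists z.\, s+z+1=t$ keeps (\ref{formula:Gap}) universal, and (\ref{formula:Recur}) is equivalent to $\forall x \exists y.\, \psi_1(1,x+y)$.

\section{Conclusion}

With addition at hand, three atoms of a unary predicate imitate a binary predicate on words.
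This reduces the undecidability of the universal fragment to a standard argument for pure first-order logic, over the natural numbers and the reals alike.
The simulation of counters and the layout of runs, which occupy the earlier proofs discussed in Section~\ref{section:Introduction}, are not needed.

\end{document}
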